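# AN EFFICIENT APPROXIMATION SCHEME FOR BAYES REGRET IN SEMI-MARKOV SEQUENTIAL DECISION PROBLEMS WITH A POSTERIOR SIMULATOR

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We consider discounted Bayesian sequential decision problems in which $N$ actions yield conditionally independent observations, bounded costs and random sojourn times. The prior and the observation laws are arbitrary, subject to a bound $H$ on the effective horizon. Given an exact simulator for the model and its posterior, we construct an on-line policy whose Bayes regret is at most $1+\delta$ times the least possible, plus $\gamma$. It uses $\exp\{(N/\delta)^{O(1)}\}(H/\gamma)^{O(1)}$ simulator calls and arithmetic operations in expectation. The degree of the polynomial is an absolute constant, independent of the number of actions, the accuracy and the dimension of the parameter. The dependence on $N$ cannot be made polynomial unless NP $\subseteq$ BPP. Applications to minimax regret and to preventive maintenance are given.

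**KEY WORDS:** Approximation scheme; Bayes regret; cost rate; dependent arms; semi-Markov decision process; simulation.

## 1. INTRODUCTION

Backwards induction solves a Bayesian sequential decision problem at a cost which grows with the number of attainable posteriors. For $N$ actions with Bernoulli outcomes and horizon $H$, that number is already of order $H^{2N}$. With censored lifetimes there may be no finite-dimensional sufficient statistic at all. The index theorem (see Gittins (1989)) removes the difficulty when the actions are independent a priori, but not when one action is informative about another.

Glazebrook, Bailey and Whitaker (1991) proposed to work forwards in time, minimizing a cost rate over the next $r$ decisions. They asked how little computation suffices for a prescribed distance from optimality. Their bounds answer this when the prior is concentrated or when $r$ decisions produce substantial discounting. They leave open the case of a diffuse prior and a long horizon, in which learning matters most. Three later lines of work bear on that case.

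(i) Regret bounds, such as those of Russo and Van Roy (2014), compare a policy with one which knows the parameter. Ratio comparisons with the Bayes policy are known in more special settings. Guha and Munagala (2013) obtain constant fractions of the optimal reward for independent arms. Sellke and Valiant (2026) obtain a factor of two for the number of suboptimal plays in Bayesian bandit models.

(ii) Simulation methods for general decision processes need no sufficient statistic. However, the method of Kearns, Mansour and Ng (2002) has cost exponential in the horizon. That of Beck et al. (2023) is polynomial in the reciprocal of the tolerance, with a degree which grows as discounting vanishes.

(iii) Goldberg and Chen (2018) and Cetin, Chen and Goldberg (2025) avoid exponential dependence on the horizon in optimal stopping and on-line packing. In those problems, decisions do not affect what is learned.

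We show that the whole Bayesian class of Glazebrook, Bailey and Whitaker admits an efficient approximation scheme, provided that the model and its posterior can be simulated. The least Bayes regret is attained to within a factor $1+\delta$ and an additive $\gamma$, at a cost whose degree in $H/\gamma$ depends on neither $N$ nor $\delta$. We know of no earlier bound of this form, even for Bernoulli actions with a general dependent prior.

Section 2 states the result. Section 3 reduces it to a search problem with $d$ steps, where $d$ is of order $(N/\delta)\ln(H/\gamma)$. Nested simulation of backwards induction costs a constant factor for each step, and so would leave $N/\delta$ in the exponent of $H$. The main task is therefore to solve the search problem at cost $e^{o(d)}$. Sections 4 and 5 divide a search into about $d^{1/3}$ stages and show how errors within a stage can be repaired. This allows all stages to be improved simultaneously in about $d^{2/3}$ iterations (Section 6), which are evaluated by forward simulation (Section 7). Section 8 gives applications and a hardness result.

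## 2. THE MODEL AND THE MAIN RESULT

All spaces are standard Borel and all functions are measurable. A problem has the following elements.

(i) **Parameter.** The unknown $\theta\in\Theta$ has prior $G$.

(ii) **Actions.** At each decision epoch one of $N\ge2$ actions is chosen. Given $\theta$, action $a$ yields an observation with law $F_\theta^a$, independently of the past. The observation includes the finite sojourn time until the next epoch.

(iii) **Costs.** Given $\theta$ and the past, action $a$ has mean cost $c_a(\theta)\in[0,1]$. Costs need not be observed. A cost at time $t$ is discounted by $\alpha^t$, where $0<\alpha<1$. Write $M_a(\theta)$ for the mean discount factor over one sojourn under $a$.

**Condition 1.** For a known $H\ge2$, we have $M_a(\theta)\le1-1/H$ for all $a$ and $\theta$.

(iv) **Simulator.** Each of the following counts as one operation: a draw of $\theta$ from the posterior given finitely many observations; a draw from $F^a_\theta$; an evaluation of $c_a(\theta)$, $M_a(\theta)$ or $\alpha^t$; a uniform random draw; an elementary operation on real numbers.

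The optimal cost rate for known $\theta$, and the excess cost of action $a$, are

$$\Gamma(\theta)=\min_a\frac{c_a(\theta)}{1-M_a(\theta)},\qquad \Delta_a(\theta)=c_a(\theta)-\{1-M_a(\theta)\}\Gamma(\theta)\in[0,1].$$

Suppose that policy $\pi$ takes actions $a_0,a_1,\dots$ at times $t_0=0,t_1,\dots$. Given $\theta$, the mean of $\alpha^{t_i}$ is at most $(1-1/H)^i$. By telescoping, the mean of $\sum_i\alpha^{t_i}\{1-M_{a_i}(\theta)\}$ is then 1. Hence the Bayes cost is

$$C(\pi)=E\Gamma(\theta)+R(\pi),\qquad R(\pi)=E\sum_{i\ge0}\alpha^{t_i}\Delta_{a_i}(\theta).$$

We call $R(\pi)$ the *Bayes regret* and write $R^*=\inf_\pi R(\pi)$. Throughout, $O(1)$ denotes an absolute constant.

**Theorem 1.** Under (i)–(iv) and Condition 1, for any $\delta,\gamma\in(0,1]$, a randomized policy $\hat\pi$ with

$$R(\hat\pi)\le(1+\delta)R^*+\gamma$$

can be implemented on-line. Whatever the observations, the expected total number of operations is at most

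$$\exp\{(N/\delta)^{O(1)}\}\,(H/\gamma)^{O(1)}.$$

**Comments.**

1. Equivalently, $C(\hat\pi)-\inf_\pi C(\pi)\le\delta R^*+\gamma$. The relative error applies only to the cost of not knowing $\theta$, which is often far smaller than the total cost.

2. The constants are large. The theorem concerns computational complexity, and we make no claim that the procedure is practical as it stands.

## 3. REDUCTION TO A SEARCH ON A LATTICE

**Definition 1.** A *search problem* has blocks $(a,i)$, $1\le a\le N$, $1\le i\le L$. Block $(a,i)$ has data $Z_{a,i}$ and a possibly unobserved cost $C_{a,i}\in[1/W,W]$. The joint law of data and costs is arbitrary.

The *nodes* are the points of $\{0,\dots,L\}^N$, ordered coordinatewise. The *data at* $n$ are the $Z_{a,i}$ with $i\le n_a$, and they generate the $\sigma$-field $\mathcal F_n$. There is a random set $\mathcal D$ of *terminal* nodes, with $\{n\in\mathcal D\}\in\mathcal F_n$. It is closed upwards, excludes 0, and contains every node with a coordinate equal to $L$.

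Testing whether a node is terminal counts as one operation. So does drawing all data and costs from their conditional law given the data at a node.

Write $d=NL$, $S=(L+1)^N$, and $e_a$ for the $a$th unit vector.

**Definition 2.** A *search* repeatedly either halts, or moves from its current node $m$ to some $m+e_a$ by buying block $(a,m_a+1)$. Its choices depend on the data at $m$, its past and auxiliary randomness. It must halt in $\mathcal D$. It is *complete* if it starts at 0 and halts only in $\mathcal D$.

These are strategies on a partially ordered set, as in Mandelbaum and Vanderbei (1981). Backwards induction gives the least conditional expected cost $v(n)$ of reaching $\mathcal D$ from $n$, and an $\mathcal F_n$-measurable optimal action $\sigma(n)$. Put $v=v(0)$.

**Theorem 2.** For any search problem and $\delta\in(0,1]$, a complete search with expected cost at most $(1+\delta)v$ can be implemented. Whatever the data, its expected number of operations is at most

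$$W^{O(1)}\exp\{(N/\delta)^{O(1)}d^{3/4}\}.$$

Sections 4–7 prove Theorem 2. We first deduce the main result.

**Proof of Theorem 1.**

Put $\delta_1=\delta/3$, $\gamma_1=\gamma/(4H)$ and $T=\lceil H\ln(2H/\gamma)\rceil$. Define $T_0=0$ and $T_i=\lfloor(1+\delta_1)T_{i-1}\rfloor+1$. Let $L$ be least with $T_L\ge T$. Then $T_L\le2T$, $L=O(\delta^{-1}\ln(H/\gamma))$, and

$$T_i\le(1+\delta_1)u\quad\text{for every integer }u>T_{i-1}.\tag{1}$$

Independently *mark* each observation with probability $1-\alpha^t$, where $t$ is its sojourn time. Block $(a,i)$ contains observations $T_{i-1}+1,\dots,T_i$ of action $a$, with their marks. It costs $(T_i-T_{i-1})\{\Delta_a(\theta)+\gamma_1\}$. A node is terminal if its data include a mark or one of its coordinates is $L$. This is a search problem with $W=\max(4T,1/\gamma_1)$. Each of its operations takes $O(NT)$ operations of the original problem.

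Given a policy $\pi$, supply it with observations from purchased blocks, and buy a block only when it needs one. This defines a complete search. Suppose that $\pi$ uses action $a$ a total of $U_a$ times up to and including its first marked observation. By (1), the search buys at most $(1+\delta_1)U_a$ observations of $a$. The conditional probability that the first $i$ observations used are unmarked is $\alpha^{t_i}$. Hence

$$E\sum_aU_a\{\Delta_a(\theta)+\gamma_1\}\le R(\pi)+H\gamma_1,$$

and so $v\le(1+\delta_1)(R^*+\gamma/4)$.

Now let $\hat\pi$ run the search of Theorem 2, with accuracy $\delta_1$, reporting every observation as unmarked. This run lasts for at least $T$ epochs. Afterwards $\hat\pi$ uses action 1 forever, with no further computation.

The run agrees with a correctly marked run up to and including the first marked observation. By the same interpretation of $\alpha^{t_i}$, its expected discounted excess cost is at most the expected cost of the search. Therefore

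$$R(\hat\pi)\le(1+\delta_1)v+H(1-1/H)^T\le(1+\delta)R^*+\gamma.$$

The operation count follows from $d=O((N/\delta)\ln(H/\gamma))$ and the inequality $xy^{3/4}\le x^4+y$, with $y=\ln(H/\gamma)$. ∎

**Comments.**

1. Supplying a policy from stored observations is a device from the study of delayed feedback; see Joulani, György and Szepesvári (2013).

2. The same proof treats $T$ undiscounted decisions, with $T$ in place of $H$. Take $\Delta_a=c_a-\min_{a'}c_{a'}$, omit the marks, and call $n$ terminal when $\sum_aT_{n_a}\ge T$.

## 4. A BALANCED RULE AND A CHANGE OF MEASURE

For nonterminal $n$, put $\bar C(n,a)=E(C_{a,n_a+1}\mid\mathcal F_n)$. We use a rule which spends about equally on all actions. Choosing with probability inversely proportional to cost is an old idea; see Raghavan and Snir (1994).

Estimate each $\bar C(n,a)$ by the mean of $J=\lceil36N^4W^8\rceil$ draws. Choose an action $\psi(n)$ with probabilities inversely proportional to these estimates, and let $h(a\mid n)$ be its law given $\mathcal F_n$.

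With exact means, each probability would be at least $1/(NW^2)$. The probabilities are $2W$-Lipschitz functions of the means in the maximum norm, so estimation changes them by at most $2NW^2/\sqrt J\le1/(3NW^2)$. It follows that

$$h(a\mid n)\bar C(n,a)\le2h(a'\mid n)\bar C(n,a')\quad\text{for all }a,a'.\tag{2}$$

Generate $\psi(n)$ once at each nonterminal node, using independent randomness. Let $\omega$ comprise all data, all costs and all the $\psi(n)$. A search is *plain* if its auxiliary randomness is independent of $\omega$.

The *$\psi$-path from $n$* follows these actions until it reaches $\mathcal D$. Let $Y(n)$ be its total cost. Let $Y(n,m)$ be its cost until it first *dominates* $m$, that is, reaches a node $\ge m$. If it never does, put $Y(n,m)=Y(n)$.

**Lemma 3.** If a plain search from $n$ has cost $C$ and halts at $\tau$, then

$$E\{Y(n,\tau)\mid\mathcal F_n\}\le2N\,E(C\mid\mathcal F_n).$$

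**Proof.**

Let $\xi_0,\xi_1,\dots$ be the $\psi$-path from $n$. Let $\mathcal G_t$ be generated by $\xi_0,\dots,\xi_t$, the data at $\xi_t$ and the auxiliary randomness of the search.

This information determines the search for as long as it stays in $\{m:m\le\xi_t\}$. Hence $\{\tau\not\le\xi_t\}\in\mathcal G_t$. On that event, the action $a_t$ by which the search leaves this set is also $\mathcal G_t$-measurable.

Step $t$ contributes to $Y(n,\tau)$ exactly when $\xi_t\notin\mathcal D$ and $\tau\not\le\xi_t$. Given $\mathcal G_t$, the next blocks have mean costs $\bar C(\xi_t,\cdot)$, and $\psi(\xi_t)$ is independent of these costs with law $h(\cdot\mid\xi_t)$. By (2), the conditional mean cost of step $t$ is at most $2N$ times the part of it incurred on $\{\psi(\xi_t)=a_t\}$.

On that event the path buys a block which the search also buys. Different steps buy different blocks. Summing over $t$ gives the result. ∎

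Now put

$$Y=Y(0)+S^{-1}\sum_nY(n),\qquad dQ=\frac{Y}{EY}\,dP.$$

Write $\mathbb E$ for expectation under $Q$, and $\mathbb E_n$ for its conditional version given $\mathcal F_n$. A *scaled cost* is a cost divided by $Y$. Since $\mathbb E(C/Y)=EC/EY$, ratios of expected costs are preserved. Define

$$w=v/EY,\qquad\beta(n)=Y(n)/Y,\qquad\beta(n,m)=Y(n,m)/Y.$$

**Lemma 4.**

(a) $1/(4N)\le w\le1$;

(b) $\beta(0)\le1$, $\ \beta(n,m)\le\beta(n)\le S$, and $\mathbb E_n\beta(n)\le2N$;

(c) for the search in Lemma 3, $\mathbb E_n\beta(n,\tau)\le2N\,\mathbb E_n(C/Y)$.

**Proof.**

Lemma 3 applied to $\sigma$ gives $E\{Y(n)\mid\mathcal F_n\}\le2Nv(n)$. From $n$ one can imitate any complete search, with fresh randomness, buying only the missing blocks. Hence $Ev(n)\le v$ and $v(n)\le E\{Y(0)\mid\mathcal F_n\}$.

It follows that $v\le EY\le4Nv$ and that $E\{Y(n)\mid\mathcal F_n\}\le2N\,E(Y\mid\mathcal F_n)$. All the claims now follow from the definition of $Y$, Lemma 3 and the formula $\mathbb E_nX=E(YX\mid\mathcal F_n)/E(Y\mid\mathcal F_n)$. ∎

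From now on, probabilities refer to $Q$ and costs are scaled. Set

$$\epsilon=\delta/(28N).$$

By (a), it suffices to implement a complete search with mean cost at most $w+7\epsilon$.

## 5. STAGES, QUOTAS AND REPAIR

The procedures below may return to an earlier node and pass again over blocks already bought. They then read stored data. We charge for such blocks again, which only overstates the cost. Every procedure stops as soon as the blocks it holds form a terminal node.

**Definition 3.** A *stage* with nonterminal *anchor* $n$ consists of a plain search from $n$ and of $\mathcal F_m$-measurable *quotas* $x(m)\in[0,1]$, $m\ge n$.

Let $\ell$ be the mean cost of this search given $\mathcal F_n$. Let $p(m)$ be the probability, given $\omega$, that it halts at $m$. Thus $p(m)$ is $\mathcal F_m$-measurable and $\sum_mp(m)=1$.

Order the nodes $m\ge n$ by the time at which the $\psi$-path from $n$ first dominates them. Nodes never dominated come last, and ties are broken lexicographically. In this order, lay *surplus intervals* of lengths $\{p(m)-x(m)\}^+$ end to end, starting from 0. Separately, lay out *deficit intervals* of lengths $\{x(m)-p(m)\}^+$ in the same way. The stage is executed as follows.

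(a) Run the search. If it halts at $m$, then with probability $\min\{1,x(m)/p(m)\}$ take $m$ as the next anchor.

(b) Otherwise *repair*. Follow the $\psi$-path from $n$ until it dominates $m$, and draw $U$ uniformly from the surplus interval of $m$. Continue until $U$ lies in the deficit interval of a dominated node $m'$. Take $m'$ as the next anchor.

The dominated nodes always form an initial segment of the order. Their intervals can therefore be computed from data already held.

**Lemma 5.** Given $\omega$, the next anchor is $m$ with probability at most $x(m)$, and the mean cost of repair is at most

$$\sum_m\beta(n,m)|p(m)-x(m)|+\beta(n)\Big|1-\sum_mx(m)\Big|.$$

**Proof.**

For the analysis, draw $U$ whenever (a) rejects, even if the procedure stops before using it. Given $\omega$, the subprobability law of $U$ is Lebesgue measure on the union of the surplus intervals. Thus $m$ is chosen with probability at most $\min\{p(m),x(m)\}+\{x(m)-p(m)\}^+=x(m)$.

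If $U$ lies in the surplus interval of $m$ and the deficit interval of $m'$, repair costs at most $\beta(n,m)+\beta(n,m')$. The values of $U$ which lie in no deficit interval have measure $\{1-\sum_m x(m)\}^+$, and for these the cost is at most $\beta(n)$. Integrate over $U$. ∎

Write $b(m)=\mathbb E_m\beta(n,m)$, suppressing the anchor. For $\mathcal F_m$-measurable continuation values $V(m)$, define

$$\Phi(V)=\ell+\mathbb E_n\Big[\sum_m\big\{x(m)V(m)+b(m)|p(m)-x(m)|\big\}+\beta(n)\Big|1-\sum_mx(m)\Big|\Big].\tag{3}$$

**Definition 4.** A *plan of length $B$* starts with anchor 0. For each $j<B$ and each nonterminal $j$th anchor $n$, it specifies a stage. It also makes an $\mathcal F_n$-measurable choice between executing that stage and *retiring*. To retire is to follow the $\psi$-path from 0, at cost $\beta(0)\le1$. At $j=B$ the plan must retire.

**Lemma 6.** Let $V_j(n)\in[0,1]$ be $\mathcal F_n$-measurable and zero on $\mathcal D$, with $V_B=1$ off $\mathcal D$. For nonterminal $n$, define $D_j(n)$ as $1-V_j(n)$ if the plan retires at $(j,n)$, and as $\{\Phi(V_{j+1})-V_j(n)\}^+$ otherwise. Put $D_j=0$ on $\mathcal D$. Then the plan has mean cost at most

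$$V_0(0)+S^B\sum_{j<B}\sum_n\mathbb ED_j(n).$$

**Proof.**

Let $f_0$ be the indicator of node 0. Put $f_{j+1}(m)=\sum_nf_j(n)x_{j,n}(m)$, where the sum is over nonterminal, nonretiring $n\le m$. Then $f_j(n)$ is $\mathcal F_n$-measurable and at most $S^j$. By Lemma 5 and induction, it bounds the probability, given $\omega$, that $n$ is the $j$th anchor.

Since $|p(m)-x(m)|$ is $\mathcal F_m$-measurable, $b(m)$ may be replaced by $\beta(n,m)$ in (3). Lemma 5 therefore bounds the mean cost incurred at step $j<B$ by

$$\mathbb E\sum_nf_j(n)\{V_j(n)+D_j(n)\}-\mathbb E\sum_mf_{j+1}(m)V_{j+1}(m).$$

The mean cost at step $B$ is at most $\mathbb E\sum_nf_B(n)V_B(n)$. Add these bounds. ∎

**Comment.** In (3), continuation values multiply $x$ and not $p$. A change in the search within a stage thus affects only its own cost and the cost of repair. This is what allows all stages to be improved at once.

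## 6. AN ITERATIVE CONSTRUCTION OF GOOD PLANS

Fix

$$B=\lceil d^{1/3}\rceil,\qquad s=\frac{7N}{\epsilon B},\qquad\eta=\frac{\epsilon}{5NB},\qquad\lambda=\frac{\epsilon^2}{14N},$$

$$\zeta=\frac{\epsilon}{2BS^2},\qquad K=\lceil400N^2B^2\epsilon^{-4}\ln S\rceil.$$

We first specify the searches used within a stage with anchor $n$. For terminal $m$, put $\rho(m)=1$. For other $m\ge n$, let $\rho(m)$ be $2b(m)/s-1$ clipped to $[0,1]$. Note that $\rho(n)=0$. For nonterminal $m$, and with $m'=m+e_a$, put

$$\kappa(m,a)=\mathbb E_m(C_{a,m_a+1}/Y),\qquad\chi(m,a)=\kappa(m,a)+\mathbb E_m\{\rho(m')b(m')\},\qquad\iota=\frac{\chi}{s+\chi}.$$

**Definition 5.** A *rule* $\mu$ assigns an $\mathcal F_m$-measurable distribution $\mu(\cdot\mid m)$ on actions to each nonterminal $m\ge n$. Its *walk* starts at $n$. On arrival at $m$, it halts with probability $\rho(m)$. Otherwise it makes an *attempt* by drawing $a$ from $\mu(\cdot\mid m)$. With probability $\iota(m,a)$ it is then *interrupted* and halts at $m$. Otherwise it moves to $m+e_a$.

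**Lemma 7.** Given $\mathcal F_n$, any walk halts outside $\mathcal D$ with probability at most $7N\ell/s$.

**Proof.**

Let $\tau$ be the halting node. Since $p(m)$ is $\mathcal F_m$-measurable, Lemma 4(c) gives $\mathbb E_nb(\tau)=\mathbb E_n\beta(n,\tau)\le2N\ell$.

Halting on arrival at a nonterminal node requires $b(\tau)>s/2$, and so has probability at most $4N\ell/s$. Since $s\iota=(1-\iota)\chi$, the probability of interruption is

$$s^{-1}\mathbb E_n\sum_{\text{attempts}}(1-\iota)\chi\le s^{-1}\{\ell+\mathbb E_nb(\tau)\}\le(1+2N)\ell/s.\qquad∎$$

We now define rules $\mu^k$ and quotas $x^k$ simultaneously for all pairs $(j,n)$, suppressing these indices where possible. Start with uniform $\mu^0$ and $x^0=1/S$. Let $\Phi^k_j(n)$ be (3) evaluated at $\mu^k$, $x^k$ and $V^k_{j+1}$. Here all the $V_j^k$ vanish on $\mathcal D$, and off $\mathcal D$

$$V^k_B(n)=1,\qquad V^k_j(n)=\min\{1,\Phi^k_j(n)\}.$$

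Write $[t]_c$ for $t$ clipped to $[-c,c]$. Put

$$y^k(m)=b(m)\Big[\frac{p^k(m)-x^k(m)}{\zeta}\Big]_1,\qquad z^k=\beta(n)\Big[\frac{1-\sum_mx^k(m)}{\zeta}\Big]_1,$$

$$g^k(m)=V^k_{j+1}(m)-y^k(m)-\mathbb E_mz^k,\qquad\bar g(m)=1+2\,\mathbb E_m\beta(n).$$

Thus $|y^k|\le b$ and $|g^k|\le\bar g$. For nonterminal $m$, define $u^k(m)=\sum_a\mu^k(a\mid m)q^k(m,a)$, where

$$q^k(m,a)=\iota[y^k(m)]_s+(1-\iota)\Big(\kappa+\mathbb E_m\big[\rho(m')y^k(m')+\{1-\rho(m')\}u^k(m')\big]\Big).\tag{4}$$

Put $u^k=0$ on $\mathcal D$. The updates are

$$x^{k+1}=\min\{1,\;x^k(1-\eta g^k/\bar g)\},\qquad\mu^{k+1}(a\mid m)=\mu^k(a\mid m)\,\frac{1-\lambda q^k(m,a)/(2s)}{1-\lambda u^k(m)/(2s)}.\tag{5}$$

To see that the second is well defined, rewrite (4) as

$$q^k=\iota r^k+(1-\iota)\mathbb E_m[\{1-\rho(m')\}u^k(m')],\tag{6}$$

where

$$r^k(m,a)=[y^k(m)]_s+\frac s\chi\big(\kappa+\mathbb E_m\{\rho(m')y^k(m')\}\big).$$

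The definition of $\chi$ gives $|r^k|\le2s$. Backwards induction then gives $|q^k|,|u^k|\le2s$.

The first update in (5) is a multiplicative rule of the kind studied by Cesa-Bianchi, Mansour and Stoltz (2007). The second is related to the update of Dayan and Hinton (1997). Summing local regret bounds along an optimal policy, as we do below, follows Even-Dar, Kakade and Mansour (2009).

Let $\ell^*(n)$ and $p^*$ refer to the walk of the optimal rule $\sigma$ from anchor $n$. Let $\nu(n)$ be its mean number of attempts given $\mathcal F_n$. Put $\bar V_j=K^{-1}\sum_{k<K}V_j^k$.

**Lemma 8.** For nonterminal $n$ and $j<B$,

$$\bar V_j(n)\le\ell^*(n)+\mathbb E_n\sum_mp^*(m)\bar V_{j+1}(m)+\frac{4\epsilon}B+\frac{\epsilon\,\nu(n)}{2B^3}.$$

**Proof.**

For any rule $\mu$, with associated $\ell$ and $p$, and any quotas $x$, define

$$\mathcal A^k(\mu)=\ell+\mathbb E_n\sum_mp(m)y^k(m),\qquad\mathcal B^k(x)=\mathbb E_n\Big\{z^k+\sum_mx(m)g^k(m)\Big\}.$$

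We have $|t|\le t[t/\zeta]_1+\zeta$, and both $b$ and $\beta$ are at most $S$. Hence

$$V_j^k(n)\le\Phi_j^k(n)\le\mathcal A^k(\mu^k)+\mathcal B^k(x^k)+\epsilon/B.\tag{7}$$

Since $\sum_mp^*(m)=1$, we also have

$$\mathcal A^k(\sigma)+\mathcal B^k(p^*)=\ell^*(n)+\mathbb E_n\sum_mp^*(m)V^k_{j+1}(m).\tag{8}$$

We compare the two parts separately.

(a) *Quotas.* Fix $m$ and let $\phi(x)=x-p^*\ln x$. This is nonnegative on $(0,1]$ and nondecreasing on $[1,\infty)$. Using $-\ln(1-t)\le t+t^2$ for $|t|\le1/2$, we obtain

$$\phi(x^{k+1})-\phi(x^k)\le-\eta(x^k-p^*)g^k/\bar g+\eta^2p^*.$$

Summing over $k$ gives

$$\frac1K\sum_{k<K}(x^k-p^*)g^k\le\bar g\Big(\frac{1/S+p^*\ln S}{\eta K}+\eta p^*\Big).$$

Both $\mathbb E_n\bar g(m)$ and $\mathbb E_n\sum_mp^*(m)\bar g(m)$ equal $1+2\,\mathbb E_n\beta(n)$, which is at most $5N$. Therefore

$$\frac1K\sum_{k<K}\{\mathcal B^k(x^k)-\mathcal B^k(p^*)\}\le5N\Big(\frac{1+\ln S}{\eta K}+\eta\Big)\le\frac{2\epsilon}B.\tag{9}$$

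(b) *Rules.* Attempts occur only where $b(m)<s$, so the clipping in (4) has no effect there. Hence $\mathcal A^k(\mu^k)=u^k(n)$.

Let $X^k$ equal $r^k(m,a)$ if the walk of $\sigma$ is interrupted at $(m,a)$, and zero if it is not interrupted. The rearrangement which gave (6), applied to the rule $\sigma$, shows that $\mathcal A^k(\sigma)=\mathbb E_nX^k$.

The function $\varphi(t)=\ln\{1-\lambda t/(2s)\}$ is concave and vanishes at 0. By (5), (6) and Jensen's inequality,

$$\ln\frac{\mu^{k+1}(a\mid m)}{\mu^k(a\mid m)}\ge\iota\,\varphi(r^k)+(1-\iota)\mathbb E_m\big[\{1-\rho(m')\}\varphi(u^k(m'))\big]-\varphi(u^k(m)).$$

Sum over the attempts of the walk of $\sigma$ and take expectations. The terms in $u^k$ telescope. For $|t|\le2s$ we have $-\lambda^2\le\varphi(t)+\lambda t/(2s)\le0$, and so

$$\mathbb E_n\sum_{\text{attempts}}\ln\frac{\mu^{k+1}}{\mu^k}\ge\mathbb E_n\varphi(X^k)-\varphi(u^k(n))\ge\frac\lambda{2s}\{\mathcal A^k(\mu^k)-\mathcal A^k(\sigma)\}-\lambda^2.$$

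The law of this walk does not depend on $k$. The left sides therefore sum to at most $\nu(n)\ln N$, which gives

$$\frac1K\sum_{k<K}\{\mathcal A^k(\mu^k)-\mathcal A^k(\sigma)\}\le2s\lambda+\frac{2s\,\nu(n)\ln N}{\lambda K}\le\frac\epsilon B+\frac{\epsilon\,\nu(n)}{2B^3}.\tag{10}$$

Combining (7)–(10) proves the lemma. ∎

**Theorem 9.** $\bar V_0(0)\le w+6\epsilon$.

**Proof.**

Run $B$ successive walks of $\sigma$, each anchored where the last one halted. Call the anchors $n_0=0,n_1,\dots,n_B$, and keep them constant once they are terminal.

Together these walks trace an initial part of the optimal search. Their total mean cost is therefore at most $w\le1$, and they make at most $d+B\le2B^3$ attempts. By Lemma 7,

$$B\,Q(n_B\notin\mathcal D)\le\sum_{j=1}^BQ(n_j\notin\mathcal D)\le7N/s=\epsilon B.$$

Thus $\mathbb E\bar V_B(n_B)\le\epsilon$. Iterating Lemma 8 along these anchors gives $\bar V_0(0)\le w+\epsilon+4\epsilon+\epsilon$. ∎

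## 7. COMPUTATION BY FORWARD SIMULATION

The iterates are functions of the data and cannot be tabulated. We evaluate them recursively, only where they are needed, as do Cetin, Chen and Goldberg (2025). Errors are controlled by the multilevel method; see Giles (2008) and, for its recursive use, Beck et al. (2023).

A draw of $\omega$ from $Q(\cdot\mid\mathcal F_m)$ takes $(SW)^{O(1)}$ expected operations. Indeed, draw all data and costs under $P(\cdot\mid\mathcal F_m)$, generate $\psi$, and accept with probability $Y/(2dW)$. This probability lies between $1/(2dW^2)$ and 1.

Let $A$ be a sufficiently large absolute power of $\lceil S/\epsilon\rceil$.

**Definition 6.** A quantity at node $m$ has *rank* 0 if it equals $\mathbb E_m\phi(\omega)$ with $|\phi|\le S+W^2$. It has rank at most $r\ge1$ if it has lower rank or equals

$$\mathbb E_m\phi(\omega,X_1,\dots,X_A),$$

where the $X_i$ have rank below $r$, at any nodes, and $\phi(\omega,\cdot)$ is bounded by $A$ and $A$-Lipschitz in the maximum norm. In both cases $\phi$ must be computable in $A$ operations.

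**Lemma 10.** Given the data at its node, a quantity of rank at most $r$ can be estimated with root mean square error at most $t\le1$ in $U_rt^{-3}$ expected operations, where $U_r=(AW)^{O(1)}(2^{14}A^7)^r$.

**Proof.**

For rank 0, use a sample mean. For $r\ge1$, draw $\omega$. Let $\phi_i$ be $\phi$ evaluated at estimates of its inputs with error $2^{-i}$, computed from the data of this $\omega$. Put $\phi_0=0$. Then $\|\phi_i-\phi\|_2\le A^22^{-i}$ for all $i\ge0$.

Let $I$ be least with $2^I\ge4A^2/t$. For each $i=1,\dots,I$, independently average $2\cdot6^{I-i}$ independent copies of $\phi_i-\phi_{i-1}$. Add these averages. The bias is at most $t/4$, and the variance is at most

$$\sum_{i=1}^I\frac{(3t/4)^24^{I-i}}{2\cdot6^{I-i}}\le\frac{27}{32}t^2.$$

The mean square error is thus below $t^2$. If $U_0$ is large enough, one copy at level $i$ costs at most $3AU_{r-1}8^i$. The total cost is at most $24AU_{r-1}8^I\le2^{14}A^7U_{r-1}t^{-3}$. ∎

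**Lemma 11.** For $k<K$ and every $(j,n)$, the quantities $\rho$, $\iota$, $\mu^k$, $x^k$ and $\Phi^k_j$ have rank at most $2(K+B)$.

**Proof.**

Assign constant values to quantities where they are undefined because a node is terminal. The quantities $b(m)$, $\mathbb E_m\beta(n)$ and $\kappa$ have rank 0. Next, $\rho$ and $\chi-\kappa$ have rank at most 1, and $\iota$ has rank at most 2.

The coefficients in (4) are adapted. By the tower property, $q^k(m,a)$ is therefore $\mathbb E_m$ of the solution of (4) with the conditional expectation sign deleted. Thus $q^k$, $\mathbb E_mz^k$ and $\Phi_j^k$ are single conditional expectations. Their integrands depend on $\omega$, on the quantities just listed, on $\mu^k$ and $x^k$ for the pair $(j,n)$, and on $\Phi^k_{j+1}$ if $j+1<B$. The updates (5) are functions of these same quantities.

Induction on $k+B-j$ now gives rank at most $2(k+B-j)$ for $\mu^k$ and $x^k$. It gives rank at most $2(k+B-j)+1$ for $q^k$, $\mathbb E_mz^k$ and $\Phi_j^k$.

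It remains to check the conditions on the integrands. First project each input onto its range, which is an interval or a probability simplex. The only input not bounded by $(S/\epsilon)^{O(1)}$ is $\kappa$. It enters only through

$$\iota=\frac{\chi}{s+\chi}\qquad\text{and}\qquad(1-\iota)\kappa=\frac{s\kappa}{s+\chi},$$

since $\ell=\mathbb E_n\sum_{\text{attempts}}(1-\iota)\kappa$. These are bounded by 1 and $s$. Their partial derivatives in $\kappa\ge0$ and $\chi-\kappa\ge0$ are bounded by $1/s$ and 1.

Given $\omega$, the probabilities $p^k$, the integrand of $\ell$ and the integrand of $q^k$ are means of bounded functions of a walk with at most $d$ moves. They are computed by recursion over the lattice. Changing each probability in the walk by at most $t$ changes its law by $O(dNt)$ in total variation.

The remaining formulae have bounded depth. They use sums, products, absolute values, clipping, and division by numbers at least $\min(1/2,s,\zeta)$. Since $N,d,B\le S$, all bounds, Lipschitz constants, numbers of inputs and operation counts are $(S/\epsilon)^{O(1)}$, uniformly in $k$ and $j$. ∎

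**Proof of Theorem 2.**

Draw $k$ uniformly from $\{0,\dots,K-1\}$. Execute the stages of iteration $k$, replacing $\rho$, $\iota$, $\mu^k$ and $x^k$ by estimates with error $t$, projected onto their ranges. In each repair, use the halting probabilities of the estimated walk. Retire at $(j,n)$ when the estimate of $\Phi^k_j(n)$ is at least 1. Each estimate, and each $\psi(n)$, is generated when first needed and then stored.

Give each estimate its own stream of random numbers, independent of $\omega$. Conditional on $k$ and these streams, an estimate at $m$ is a function of the data at $m$. We therefore have a plan, and Lemma 6 applies with $V_j=V^k_j$.

Whether or not the plan retires, $D_j(n)$ is bounded by the sum of two terms. One is the absolute error in the estimate of $\Phi_j^k(n)$. The other is the absolute change in (3) caused by using the estimated walk and quotas. Scaled block costs are at most $W^2$. The total variation bound in Lemma 11 therefore gives $\mathbb ED_j(n)\le2A^2W^2t$, after averaging over the streams. Choose

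$$t=\epsilon/(2A^2W^2BS^{B+1}).$$

By Lemma 6 and Theorem 9, the mean scaled cost is at most $w+7\epsilon\le(1+\delta)w$. The expected original cost is thus at most $(1+\delta)v$.

At most $A^{O(1)}$ estimates are needed. By Lemmas 10 and 11, the expected number of operations is at most $W^{O(1)}\exp\{O(K\ln A)\}$. Finally, $\ln S\le N\ln(d+1)$, so

$$K\ln A\le(N/\delta)^{O(1)}d^{2/3}\ln^2(d+1)\le(N/\delta)^{O(1)}d^{3/4}.\qquad∎$$

## 8. APPLICATIONS AND A LIMITATION

Theorem 1 also yields a result which involves no prior. Write $R(\pi,\theta)$ for the regret conditional on $\theta$.

**Corollary 12.** Suppose that $\Theta$ is finite, and that posterior draws in (iv) are replaced by evaluations of the likelihood. Then a randomized policy with

$$\max_\theta R(\hat\pi,\theta)\le(1+\delta)\inf_\pi\max_\theta R(\pi,\theta)+\gamma$$

can be implemented in $\exp\{(N/\delta)^{O(1)}\}(|\Theta|H/\gamma)^{O(1)}$ expected operations.

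**Proof.**

Assume that $|\Theta|\ge2$. Posteriors are available from Bayes' formula. Put $T=\lceil H\ln(3H/\gamma)\rceil$ and $I=\lceil9T^2\gamma^{-2}\ln|\Theta|\rceil$.

For $i=1,\dots,I$, let $\pi_i$ be the policy of Theorem 1 for a prior $G_i$, with additive tolerance $\gamma/3$. Simulate it once under each $\theta$. Let $X_i(\theta)\in[0,T]$ be its discounted excess cost over the first $T$ epochs.

Choose $G_i$ by exponential weighting of $\sum_{l<i}X_l$. The standard bound for this method (Cesa-Bianchi and Lugosi (2006), Theorem 2.2) gives, for every $\theta$,

$$\sum_iX_i(\theta)\le\sum_i\sum_{\theta'}G_i(\theta')X_i(\theta')+T\sqrt{(I/2)\ln|\Theta|}.$$

Let $\hat\pi$ be $\pi_i$ for a uniformly chosen $i$, and take expectations. No optimal Bayes regret exceeds the minimax regret. The tolerance, the truncation at $T$ and the last term each contribute at most $\gamma/3$. ∎

The next result shows that the first factor in Theorem 1 cannot in general be polynomial in $N$.

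**Theorem 13.** Unless NP $\subseteq$ BPP, no randomized algorithm achieves $R(\pi)\le2R^*+1$ on all explicitly given finite problems in expected time polynomial in $H$ and the input size.

**Proof.**

Take a set cover instance with elements $1,\dots,u$, with $n$ sets, and with least cover size $k$. Give $\theta=0$ prior mass $1/2$, and each element mass $1/(2u)$. Let sojourn times be 1, and put $h=300un$, $H=2h$ and $\alpha=1-1/H$. Then $\alpha^h\ge1/2$.

Each set is a test of cost 1. It reveals $\theta$ if $\theta$ belongs to the set, and otherwise returns a blank. Two further actions always return blanks: *accept* costs $1\{\theta\ne0\}$ and *reject* costs $1\{\theta=0\}$. Thus $\Gamma=0$ and $R^*\le k$, so the algorithm has regret at most $3k$.

Supply its policy with $h$ blanks, and let $X$ count the actions other than accept. The case $\theta=0$ gives $EX\le12k$. If the tests used miss an element, the same run occurs when $\theta$ is that element. Hence $E(h-X;\ \text{no cover})\le12uk$.

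The tests therefore form a cover of size at most $24k$ with probability at least

$$\frac12-\frac{12uk}{h-24k}>\frac14.$$

Approximating set cover within any constant factor is NP-hard (Bellare et al. (1993)). ∎

We close with the preventive maintenance model of Glazebrook, Bailey and Whitaker (1991). Lifetimes $X$ have law $F_\theta$, and the actions are planned replacement ages $a_1<\dots<a_N$. Measure costs in units of the cost of a failure, and let a planned replacement cost $c\le1$. Under age $a$ one observes $\min(X,a)$ and whether a failure occurred, and

$$c_a(\theta)=E_\theta\big(\alpha^X1\{X\le a\}+c\,\alpha^a1\{X>a\}\big),\qquad M_a(\theta)=E_\theta\,\alpha^{\min(X,a)}.$$

Condition 1 holds if $M_{a_1}(\theta)\le1-1/H$ for all $\theta$. Given the simulator, Theorem 1 then yields a replacement policy whose cost is within $\delta R^*+\gamma$ of the Bayes optimum. It requires no small prior variance, no bound on Fisher information and no finite-dimensional sufficient statistic. Adding replacement ages, or reducing $\delta$, does not raise the degree of the polynomial in $H$.

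## REFERENCES

Beck, C., Jentzen, A., Kleinberg, K. and Kruse, T. (2023) Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems, arXiv:2303.03390.

Bellare, M., Goldwasser, S., Lund, C. and Russell, A. (1993) Efficient probabilistically checkable proofs and applications to approximation, *Proc. 25th ACM Symp. Theory of Computing*, 294–304.

Cesa-Bianchi, N. and Lugosi, G. (2006) *Prediction, learning, and games*, Cambridge University Press.

Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007) Improved second-order bounds for prediction with expert advice, *Machine Learning*, **66**, 321–352.

Cetin, S., Chen, Y. and Goldberg, D. A. (2025) Online stochastic packing and combinatorial allocation with general correlations, arXiv:2508.13458.

Dayan, P. and Hinton, G. E. (1997) Using expectation-maximization for reinforcement learning, *Neural Computation*, **9**, 271–278.

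Even-Dar, E., Kakade, S. M. and Mansour, Y. (2009) Online Markov decision processes, *Math. Opns. Res.*, **34**, 726–736.

Giles, M. B. (2008) Multilevel Monte Carlo path simulation, *Opns. Res.*, **56**, 607–617.

Gittins, J. C. (1989) *Multi-armed bandit allocation indices*, Wiley.

Glazebrook, K. D., Bailey, M. P. and Whitaker, L. R. (1991) *Cost-rate heuristics for semi-Markov decision processes*, Report NPS OR-91-17, Naval Postgraduate School, Monterey, California.

Goldberg, D. A. and Chen, Y. (2018) Polynomial time algorithm for optimal stopping with fixed accuracy, arXiv:1807.02227.

Guha, S. and Munagala, K. (2013) Approximation algorithms for Bayesian multi-armed bandit problems, arXiv:1306.3525.

Joulani, P., György, A. and Szepesvári, C. (2013) Online learning under delayed feedback, *Proc. 30th Int. Conf. Machine Learning*.

Kearns, M., Mansour, Y. and Ng, A. Y. (2002) A sparse sampling algorithm for near-optimal planning in large Markov decision processes, *Machine Learning*, **49**, 193–208.

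Mandelbaum, A. and Vanderbei, R. J. (1981) Optimal stopping and supermartingales over partially ordered sets, *Z. Wahrsch. verw. Gebiete*, **57**, 253–264.

Raghavan, P. and Snir, M. (1994) Memory versus randomization in on-line algorithms, *IBM J. Res. Develop.*, **38**, 683–707.

Russo, D. and Van Roy, B. (2014) Learning to optimize via posterior sampling, *Math. Opns. Res.*, **39**, 1221–1243.

Sellke, M. and Valiant, G. (2026) Thompson sampling is 2-competitive for mistakes, arXiv:2607.12389.
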